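# ACCELERATED TRUST-REGION METHODS FOR MULTISCALE NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multilevel trust-region method that uses only function values and gradients is proposed for unconstrained nonconvex problems. It requires known bounds $\delta_i$ on the Hessians of the differences between consecutive levels. If these Hessians are also Lipschitz continuous, a gradient of norm at most $\epsilon$ is obtained on the finest level after
$$O\big(1+\min[(\delta_i/\theta_i)\,\epsilon^{-2},\ (\delta_i/\theta_i)^{1/2}\epsilon^{-7/4}]\big)$$
evaluations of the $i$-th difference, where the $\theta_i$ are arbitrary positive weights summing to one. No factor exponential in the number of levels appears. Up to its weight, the bound for each level is optimal among deterministic methods using values, gradients and Hessian-vector products in large dimension. If accuracy $\delta$ costs $\delta^{-\gamma}$ in a geometric hierarchy whose finest level has accuracy of order $\epsilon$, the optimal total cost for such methods is of order $\epsilon^{-\max[7/4,\,(3+\gamma)/2,\,1+\gamma]}$, up to a squared logarithm when $\gamma\in\{\frac12,1\}$.

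**Keywords:** nonlinear optimization, multiscale problems, trust regions, acceleration, evaluation complexity.

**AMS subject classifications.** 90C30, 65K05, 90C26, 90C60

## 1. Introduction

When the objective of an optimization problem involves a differential equation, it can usually be computed on several meshes, and the price of an evaluation rises quickly with its accuracy. Adjoint techniques supply gradients at a comparable price, but the Hessian matrix is often dense and too expensive to form. One would therefore like to know how many gradients are really needed on each mesh.

Coarse descriptions have long been used to save work. Mesh refinement visits the levels once, from the coarsest to the finest. Methods descending from the full approximation scheme [2], such as MG/OPT [18] and first-order model management [1], return to the coarse functions repeatedly after correcting them by a linear term. Gratton, Sartenaer and Toint [13] gave this idea a trust-region form, the RMTR class. Their Theorem 4.10 bounds the number of iterations needed to reduce the gradient norm below $\epsilon$ by $O(\epsilon^{-2})$. The constant in this bound grows exponentially with the number of levels, and it does not improve when the coarse functions are accurate.

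Later analyses of nonconvex multilevel methods with first-order corrections [12, 21] do not go below the order $\epsilon^{-2}$. For two levels, Chayti and Karimireddy [8] and Woodworth, Mishchenko and Bach [22] showed that $O(\delta\epsilon^{-2})$ expensive gradients suffice if the two Hessians differ by at most $\delta$. Calandra, Gratton, Riccietti and Vasseur [3] and Chayti, Jaggi and Doikov [7] obtain better exponents, but they use complete Hessians or higher derivatives of the expensive function. For convex problems, accelerated sliding methods separate the evaluation counts of two terms [14, 15], and Paing and Jacot [20] study randomized multilevel gradients whose price is a power of their accuracy.

On a single level, gradients alone can beat the order $\epsilon^{-2}$ when the Hessian is Lipschitz continuous. Carmon, Duchi, Hinder and Sidford [4] reached $\epsilon^{-7/4}$ up to a logarithm, which Li and Lin [16] removed (see also [17]). Zhou [24] recently proved this order optimal, and [23] extends his lower bound to randomized methods. All these gradients, however, are taken on the finest level.

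This paper obtains the benefits of acceleration and of accurate coarse levels together, for any number of levels. We first describe a trust-region method in which every level carries its own momentum and is evaluated at its own rate. We then bound the number of evaluations on every level, assuming known bounds on the Hessians of the level differences and, for the accelerated rate, their Lipschitz continuity. To our knowledge, the accelerated bound is new even for two levels. Finally, we show that no deterministic matrix-free method can improve the resulting exponents in large dimension.

The algorithm is presented in Section 2 and illustrated on a model hierarchy in Section 3. Section 4 contains the main result, Theorem 4.6. The lower bound is Theorem 5.2 in Section 5, and Section 6 discusses limitations and open questions.

## 2. A multirate trust-region algorithm

We consider the problem
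$$\min_{x\in\Re^n}f(x),\tag{2.1}$$
where $f$ is bounded below. We are given a starting point $x_0$, and $D$ denotes any positive number with $f(x_0)-\inf f\le D$. All norms are Euclidean.

Twice continuously differentiable functions $f_0,\dots,f_r=f$ from $\Re^n$ to $\Re$ are available, and the index $i$ is called the *level*. A coarse function $\bar f_i$ of fewer variables, linked to the finest space by restrictions $R_j$ as in [13], is included by setting $f_i(x)=\bar f_i(R_{i+1}\cdots R_rx)$. As in multilevel Monte Carlo methods [11], we write
$$f=\sum_{i=0}^rd_i,\qquad d_0=f_0,\qquad d_i=f_i-f_{i-1}\quad(i\ge1).$$
An *evaluation* of $d_i$ returns its value and gradient at one point. We assume throughout that constants $\delta_i>0$ are known such that
$$\|\nabla^2d_i(x)\|\le\delta_i\qquad(x\in\Re^n,\ i=0,\dots,r).\tag{2.2}$$
The accelerated bound also requires that, for all $x$, $x'$ and $i$,
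$$\|\nabla^2d_i(x)-\nabla^2d_i(x')\|\le L_i\|x-x'\|,\qquad\text{with}\quad\sum_{i=0}^rL_i\le L\tag{2.3}$$
for some $L>0$. The algorithm uses neither $L$ nor $D$.

Given a tolerance $\epsilon>0$ and weights $\theta_i>0$ with $\sum_i\theta_i\le1$, we associate with level $i$ the length
$$\ell_i\stackrel{\rm def}{=}\frac{\theta_i\,\epsilon}{32\,\delta_i},\tag{2.4}$$
over which $\nabla d_i$ changes little. At an iterate $x_k$ with trust-region radius $\Delta_k$, the *active* levels are those in
$$\mathcal A_k=\{i\mid\Delta_k>\ell_i\}.$$
Each of the other differences is linearized, using a stored gradient $b_i=\nabla d_i(z_i)$ at a nearby earlier iterate $z_i$. This gives the model
$$h_k(x)=\sum_{i\in\mathcal A_k}d_i(x)+\sum_{i\notin\mathcal A_k}\langle b_i,x\rangle.\tag{2.5}$$
If the $\ell_i$ increase with $i$, then $h_k$ is the last active $f_i$ plus a linear term, which is the form of the lower-level models in [13].

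The step is found by following a continuous path $y(t)$, $t\le1$, with $y(t)=x_k$ for $t\le0$. We omit the index $k$ from quantities attached to this path. Each active level divides $[0,1]$ into
$$N_i=\Big\lceil9\sqrt{\Delta_k/\ell_i}\,\Big\rceil\tag{2.6}$$
intervals $I_{i,j}=[j\tau_i,(j+1)\tau_i)$ of length $\tau_i=1/N_i$. At time $j\tau_i$ it records the mean position and the displacement over the preceding interval,
$$m_{i,j}=\frac1{\tau_i}\int_{(j-1)\tau_i}^{j\tau_i}y(t)\,dt,\qquad s_{i,j}=y(j\tau_i)-y((j-1)\tau_i).\tag{2.7}$$
In particular, $m_{i,0}=x_k$ and $s_{i,0}=0$. For $t\in I_{i,j}$, the level then predicts the velocity of the path and the gradient of $d_i$ along it by
$$v_i(t)=\frac{s_{i,j}}{\tau_i},\qquad g_i(t)=(1-\sigma)\nabla d_i(m_{i,j})+\sigma\nabla d_i(m_{i,j}+s_{i,j}),\tag{2.8}$$
where $\sigma=t/\tau_i-j+\frac12\in[\frac12,\frac32)$.

With $G(t)=\sum_{i\in\mathcal A_k}g_i(t)+\sum_{i\notin\mathcal A_k}b_i$, the path is defined by
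$$\mu\,y'(t)+\sum_{i\in\mathcal A_k}96\,\delta_i\tau_i\,\big(y'(t)-v_i(t)\big)+G(t)=0,\qquad\mu\stackrel{\rm def}{=}\frac{\epsilon}{4\Delta_k}.\tag{2.9}$$
No numerical integration is involved. Between consecutive breakpoints $j\tau_i$, equation (2.9) gives $y'$ as an affine function of $t$ whose coefficients depend only on the past. The path is thus an explicit piecewise quadratic curve. Likewise, the *predicted reduction*
$$W(t)\stackrel{\rm def}{=}-\int_0^t\langle G(u),y'(u)\rangle\,du\tag{2.10}$$
is an explicit continuous piecewise cubic function with $W(0)=0$. The accelerated multilevel trust-region (AMTR) method can now be stated.

> **Algorithm 2.1: AMTR**
>
> **Step 0: Initialization.** Choose $\Delta_0>0$ and set $k=0$. Set $z_i=x_0$ and $b_i=\nabla d_i(x_0)$ for all $i$.
>
> **Step 1: Model choice.** For each $i\notin\mathcal A_k$ with $\|x_k-z_i\|>\ell_i$, reset $z_i=x_k$ and $b_i=\nabla d_i(x_k)$. Define $h_k$ by (2.5).
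>
> **Step 2: Step computation.** Follow the path (2.9) until the first $t\in(0,1]$ at which $W(t)=\frac14\epsilon\Delta_k$. If there is such a $t$, set $x_k^+=y(t)$ and go to Step 3. Otherwise set $x_k^+=\int_0^1y(t)\,dt$ and go to Step 4.
>
> **Step 3: Acceptance of the trial point.** Compute $\rho_k=(h_k(x_k)-h_k(x_k^+))/(\frac14\epsilon\Delta_k)$. The iteration is *successful* if $\rho_k\ge\frac12$ and *unsuccessful* otherwise. Go to Step 5.
>
> **Step 4: Termination.** If $\|\nabla h_k(x_k^+)\|\le\frac34\epsilon$, return $x_k^+$. Otherwise the iteration is *unsuccessful*.
>
> **Step 5: Update.** After a successful iteration, set $x_{k+1}=x_k^+$ and choose $\Delta_{k+1}\in[\Delta_k,2\Delta_k]$. After an unsuccessful one, set $x_{k+1}=x_k$ and $\Delta_{k+1}=\frac12\Delta_k$. Replace $k$ by $k+1$ and return to Step 1.

Several ingredients have earlier sources. Restarting a momentum method once it has moved far enough, and returning an average otherwise, is the mechanism of [16, 17]. Reusing gradients of slowly varying terms is the principle of lazy aggregation [9]. Extrapolating slow components in time is classical in multirate integration [10].

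What we add is the coupling (2.7)–(2.9) and its energy estimate, Lemma 4.1. This estimate needs no convexity, and the contributions of the levels to it are added rather than multiplied. Algorithm AMTR is not a member of the RMTR class, since its levels advance together and do not solve nested subproblems.

## 3. A model hierarchy and some motivation

The form of (2.8) is easy to explain. If $y$ has constant velocity on $I_{i,j-1}\cup I_{i,j}$, then $m_{i,j}+\sigma s_{i,j}=y(t)$ and $v_i=y'$ on $I_{i,j}$. If $d_i$ is also quadratic, then $g_i(t)=\nabla d_i(y(t))$ exactly. For quadratic differences, prediction errors thus arise only from changes of velocity, and these are what the sum in (2.9) damps.

The evaluation pattern is also familiar. With equal weights and $\delta_i$ proportional to $4^{-i}$, as one expects from a second-order discretization, (2.6) visits each active level about twice as often as the next finer one. These are the frequencies of a multigrid W-cycle.

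To compare methods by total cost, we use the following *model hierarchy*. For a fixed $\gamma>0$,
$$\delta_i=2^{-i},\qquad\text{one call to }f_i\text{ costs }2^{\gamma i},\qquad r=\lceil\log_2(1/\epsilon)\rceil,\tag{3.1}$$
and (2.2)–(2.3) hold with $L$ and $D$ fixed. A discretization of order $q$ in $d$ space dimensions with a linear-cost solver suggests $\gamma=d/q$. We will show that the optimal cost has the exponent
$$\chi(\gamma)\stackrel{\rm def}{=}\max\Big[\frac74,\ \frac{3+\gamma}2,\ 1+\gamma\Big]\tag{3.2}$$
in $1/\epsilon$. Table 3.1 compares it with two natural alternatives.

| | $\gamma\le\frac12$ | $\frac12\le\gamma\le1$ | $\gamma\ge1$ |
|---|---|---|---|
| Acceleration on the finest level [16] | $\frac74+\gamma$ | $\frac74+\gamma$ | $\frac74+\gamma$ |
| All levels, unaccelerated bound (4.12) | $2$ | $2$ | $1+\gamma$ |
| Algorithm AMTR, and the lower bound | $\frac74$ | $\frac{3+\gamma}2$ | $1+\gamma$ |

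TABLE 3.1. *Exponents of $1/\epsilon$ in the cost bounds for (3.1), ignoring logarithms.*

## 4. Global convergence and complexity

We begin with the estimate that is specific to our method, and then follow the usual sequence of trust-region arguments. Fix an iteration and an active level $i$, and define
$$w_i(t)=y'(t)-v_i(t),\qquad e_i(t)=y(t)-m_{i,j}-\sigma s_{i,j}\qquad(t\in I_{i,j}).$$
These are the errors in the predicted velocity and position. We also set
$$V_i(t)\stackrel{\rm def}{=}\tau_i\int_0^t\|w_i\|^2+\|s_{i,J}\|^2,\qquad J=\lfloor t/\tau_i\rfloor,$$
where (2.7) is used for $j=N_i$ as well. Integrals are taken with respect to time.

**LEMMA 4.1.** *For every $t\in[0,1]$ and every symmetric matrix $H$ with $\|H\|\le\delta_i$,*
$$\tau_i\int_0^t\langle w_i,y'\rangle\ge\tfrac16V_i(t)\tag{4.1}$$
*and*
$$\Big|\int_0^t\langle He_i,y'\rangle\Big|\le4\delta_iV_i(t).\tag{4.2}$$
*Moreover,*
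$$\Big\|\int_0^1e_i\Big\|\le\tau_i\sqrt{V_i(1)}.\tag{4.3}$$

*Proof.* We drop the index $i$. Let
$$a_j=\Big(\tau\int_{I_j\cap[0,t]}\|w\|^2\Big)^{1/2}\quad(0\le j\le J),\qquad a_{-1}=0,\qquad A=\sum_{j=0}^Ja_j^2.$$
Then $V(t)=A+\|s_J\|^2$, and $\int_{I_j\cap[0,t]}\|w\|\le a_j$ by the Cauchy–Schwarz inequality. For $j<J$, the definitions give
$$c_j\stackrel{\rm def}{=}s_{j+1}-s_j=\int_{I_j}w,\qquad\|c_j\|\le a_j.\tag{4.4}$$
Since $s_0=0$, every symmetric matrix $B$ satisfies
$$\sum_{j<J}\langle Bc_j,s_j\rangle=\tfrac12\langle Bs_J,s_J\rangle-\tfrac12\sum_{j<J}\langle Bc_j,c_j\rangle.\tag{4.5}$$

To prove (4.1), we write $y'=w+s_j/\tau$ on $I_j$ and use (4.4) and (4.5) with $B=I$:
$$\begin{aligned}\tau\int_0^t\langle w,y'\rangle&=A+\sum_{j<J}\langle c_j,s_j\rangle+\Big\langle\int_{J\tau}^tw,\ s_J\Big\rangle\\&\ge A+\tfrac12\|s_J\|^2-\tfrac12(A-a_J^2)-a_J\|s_J\|\\&=\tfrac12A+\tfrac12(\|s_J\|-a_J)^2.\end{aligned}$$
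For real $s$ and $a$ one has $\frac12(s-a)^2\ge\frac16s^2-\frac14a^2$, the difference being $\frac13(s-\frac32a)^2$. As $a_J^2\le A$, the last line above is at least $\frac14A+\frac16\|s_J\|^2$, and (4.1) follows.

We next examine $e$. For $0\le j\le J$, let
$$\hat e_j=y(j\tau)-m_j-\tfrac12s_j,$$
which is the value of $e$ at the left end of $I_j$ when $j<N$. We have $\hat e_0=0$. For $j\ge1$, let $\bar u$ be the midpoint of $I_{j-1}$. An integration by parts gives
$$\hat e_j=\int_{I_{j-1}}\frac{u-\bar u}\tau\,y'(u)\,du=\int_{I_{j-1}}\frac{u-\bar u}\tau\,w(u)\,du,$$
where the second equality holds because $v$ is constant on $I_{j-1}$. Since $e'=w$ inside each interval, we obtain
$$\|\hat e_j\|\le\tfrac12a_{j-1}\qquad\text{and}\qquad\|e(u)\|\le\tfrac12a_{j-1}+a_j\quad(u\in I_j\cap[0,t]).\tag{4.6}$$
The mean of $\sigma$ over $I_j$ is one. Hence, for $j<J$,
$$\frac1\tau\int_{I_j}e=m_{j+1}-m_j-s_j=\tfrac12c_j-(\hat e_{j+1}-\hat e_j).\tag{4.7}$$

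Using $y'=w+s_j/\tau$ again, together with (4.7), we split the integral in (4.2) into four terms:
$$\int_0^t\langle He,w\rangle+\tfrac12\sum_{j<J}\langle Hc_j,s_j\rangle-\sum_{j<J}\langle H(\hat e_{j+1}-\hat e_j),s_j\rangle+\frac1\tau\int_{J\tau}^t\langle He,s_J\rangle.$$
We bound their absolute values in turn.

1. By (4.6), the first is at most $\delta\sum_j(\frac12a_{j-1}+a_j)a_j\le\frac32\delta A$.
2. By (4.4) and (4.5), the second is at most $\frac14\delta(\|s_J\|^2+A)$.
3. Summation by parts turns the sum in the third into $\langle H\hat e_J,s_J\rangle-\sum_{j<J}\langle H\hat e_{j+1},c_j\rangle$. By (4.4) and (4.6), the third is thus at most $\frac12\delta(\sqrt A\,\|s_J\|+A)$.
4. By (4.6) and $t-J\tau\le\tau$, the fourth is at most $\frac32\delta\sqrt A\,\|s_J\|$.

The total is at most
$$\delta\big(\tfrac94A+2\sqrt A\,\|s_J\|+\tfrac14\|s_J\|^2\big)\le\delta\big(\tfrac{13}4A+\tfrac54\|s_J\|^2\big),$$
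which proves (4.2).

Finally, take $t=1$, so that $J=N$. Summing (4.7) gives $\int_0^1e=\tau(\frac12s_N-\hat e_N)$. By (4.6), the norm of this vector is at most $\frac12\tau(\|s_N\|+\sqrt A)\le\tau\sqrt{V(1)}$. □

The radius does not appear as a constraint in Step 2. The next result shows that it is nevertheless respected.

**LEMMA 4.2.** *For every time $t$ reached in Step 2 of iteration $k$,*
$$\mu\int_0^t\|y'\|^2+16\sum_{i\in\mathcal A_k}\delta_iV_i(t)\ \le\ W(t)\ \le\ \mu\Delta_k^2.\tag{4.8}$$
*In particular, the path followed has length at most $\Delta_k$, and $\|x_k^+-x_k\|\le\Delta_k$.*

*Proof.* Take the inner product of (2.9) with $y'$, integrate over $[0,t]$ and apply (4.1) to each active level. This gives the first inequality. The second follows from the stopping rule of Step 2, since $W$ is continuous and $\mu\Delta_k^2=\frac14\epsilon\Delta_k$. As $t\le1$, we deduce that $\int_0^t\|y'\|\le(\int_0^t\|y'\|^2)^{1/2}\le\Delta_k$. The point $x_k^+$ lies in the convex hull of the path. □

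We now verify that the tests of Steps 3 and 4, which involve only the model, are reliable for $f$.

**LEMMA 4.3.** *If iteration $k$ is successful, then*
$$f(x_k)-f(x_{k+1})\ge\tfrac1{16}\epsilon\Delta_k.\tag{4.9}$$
*If the algorithm returns $x_k^+$, then $\|\nabla f(x_k^+)\|\le\epsilon$.*

*Proof.* Let $\|x-x_k\|\le\Delta_k$. For $i\notin\mathcal A_k$, Step 1 ensures that $\|x-z_i\|\le\Delta_k+\ell_i\le2\ell_i$. Hence, by (2.2) and (2.4),
$$\|\nabla f(x)-\nabla h_k(x)\|\le\sum_{i\notin\mathcal A_k}2\delta_i\ell_i\le\tfrac1{16}\epsilon.$$
By Lemma 4.2, this holds on the segment $[x_k,x_k^+]$. A successful iteration reduces $h_k$ by at least $\frac18\epsilon\Delta_k$, which yields (4.9). On termination, $\|\nabla f(x_k^+)\|\le(\frac34+\frac1{16})\epsilon$. □

We turn to the behaviour of the algorithm for small radii. Let $\Delta_*=\min_i\ell_i$ if only (2.2) is assumed, and let
$$\Delta_*=\max\Big[\min_i\ell_i,\ \tfrac18\sqrt{\epsilon/L}\,\Big]$$
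if (2.3) also holds.

**THEOREM 4.4.** *If $\Delta_k\le\Delta_*$, then iteration $k$ either is successful or terminates the algorithm.*

*Proof.* All sums in this proof are over $\mathcal A_k$. Either this set is empty, or (2.3) holds and $\Delta_k\le\frac18\sqrt{\epsilon/L}$. In both cases,
$$4\sum_iL_i\Delta_k^2\le\tfrac1{16}\epsilon.\tag{4.10}$$

For an active level, let $H_i=\nabla^2d_i(x_k)$. By (2.3), $\nabla d_i(x)$ differs from $\nabla d_i(x_k)+H_i(x-x_k)$ by at most $\frac12L_i\|x-x_k\|^2$. Lemma 4.2 gives $\|m_{i,j}-x_k\|\le\Delta_k$ and $\|m_{i,j}+s_{i,j}-x_k\|\le2\Delta_k$. Since $|1-\sigma|\le\frac12$ and $\sigma\le\frac32$, we deduce from (2.8) that, whenever $\|x-x_k\|\le\Delta_k$,
$$\big\|\nabla d_i(x)-g_i(t)-H_i\big(x-y(t)+e_i(t)\big)\big\|\le\tfrac12L_i\big(1+\tfrac12+6\big)\Delta_k^2\le4L_i\Delta_k^2.\tag{4.11}$$

Suppose first that Step 2 stops at a time $t$ with $W(t)=\frac14\epsilon\Delta_k$. We apply (4.11) along the path with $x=y$, and then use (4.2), Lemma 4.2 and (4.10):
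$$\begin{aligned}h_k(x_k)-h_k(y(t))&=W(t)-\sum_i\int_0^t\langle\nabla d_i(y)-g_i,y'\rangle\\&\ge W(t)-4\sum_i\delta_iV_i(t)-4\sum_iL_i\Delta_k^3\\&\ge\tfrac34W(t)-\tfrac1{16}\epsilon\Delta_k=\tfrac18\epsilon\Delta_k.\end{aligned}$$
Thus $\rho_k\ge\frac12$, and the iteration is successful.

Suppose now that $x_k^+=\int_0^1y$. By (4.4), $\int_0^1w_i=s_{i,N_i}$, and this vector has norm at most $\sqrt{V_i(1)}$. Integrating (2.9) therefore gives
$$\Big\|\int_0^1G\Big\|\le\mu\Delta_k+96\sum_i\delta_i\tau_i\sqrt{V_i(1)}.$$
Next, integrate the vector in (4.11) over $[0,1]$ with $x=x_k^+$. The term $x-y(t)$ has zero mean, so (4.3) yields
$$\Big\|\nabla d_i(x_k^+)-\int_0^1g_i\Big\|\le\delta_i\tau_i\sqrt{V_i(1)}+4L_i\Delta_k^2.$$
Adding these bounds, and using (4.10) and the Cauchy–Schwarz inequality, we find that
$$\|\nabla h_k(x_k^+)\|\le\mu\Delta_k+97\Big(\sum_i\delta_i\tau_i^2\Big)^{1/2}\Big(\sum_i\delta_iV_i(1)\Big)^{1/2}+\tfrac1{16}\epsilon.$$
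By (2.4) and (2.6), $\delta_i\tau_i^2\le\delta_i\ell_i/(81\Delta_k)=\theta_i\mu/648$, so the first square root is at most $\sqrt\mu/25$. By (4.8), the second is at most $\sqrt\mu\,\Delta_k/4$. Hence
$$\|\nabla h_k(x_k^+)\|\le2\mu\Delta_k+\tfrac1{16}\epsilon=\tfrac9{16}\epsilon,$$
and the algorithm terminates in Step 4. □

It follows that the radii stay away from zero, while their sum is controlled by the available decrease.

**LEMMA 4.5.** *Algorithm AMTR terminates, and its radii satisfy*
$$\Delta_k\ge\Delta_{\min}\stackrel{\rm def}{=}\min[\Delta_0,\tfrac12\Delta_*]\qquad\text{and}\qquad\sum_k\Delta_k\le\Lambda\stackrel{\rm def}{=}2\Delta_0+\frac{64D}\epsilon.$$

*Proof.* By Theorem 4.4, the radius is halved only when it exceeds $\Delta_*$, which gives the first bound. By (4.9), the radii of the successful iterations sum to at most $16D/\epsilon$. If iteration $K$ is started, Step 5 therefore gives
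$$\sum_{k=0}^K\Delta_k=\Delta_0+\sum_{k<K}\Delta_{k+1}\le\Delta_0+\frac{32D}\epsilon+\frac12\sum_{k=0}^K\Delta_k.$$
This is the second bound. Together, the two bounds limit the number of iterations to $\Lambda/\Delta_{\min}$. □

We can now prove the main result.

**THEOREM 4.6.** *Assume that (2.2) holds. Then Algorithm AMTR returns a point $x$ with $\|\nabla f(x)\|\le\epsilon$. Let $\nu_i$ be the total number of evaluations of $d_i$, unsuccessful iterations included, and let $\kappa=45000$. If $\Delta_0\le D/\epsilon$, then, for $i=0,\dots,r$,*
$$\nu_i\le1+\kappa\,\frac{\delta_i}{\theta_i}\,\frac D{\epsilon^2}.\tag{4.12}$$
*If, in addition, (2.3) holds and $\Delta_0\ge\frac1{16}\sqrt{\epsilon/L}$, then, for $i=0,\dots,r$,*
$$\nu_i\le1+\kappa D\,\min\left[\frac{\delta_i}{\theta_i\,\epsilon^2},\ \Big(\frac{\delta_i}{\theta_i}\Big)^{1/2}\frac{L^{1/4}}{\epsilon^{7/4}}\right].\tag{4.13}$$

*Proof.* The first claim follows from Lemmas 4.3 and 4.5. Put
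$$\lambda_i=\big(\ell_i\max[\ell_i,\Delta_{\min}]\big)^{1/2}.$$

Step 0 evaluates $d_i$ once. Step 1 evaluates it again only after the iterates have travelled more than $\ell_i$ since $z_i$ was last set. By Lemmas 4.2 and 4.5, this happens at most $\Lambda/\ell_i$ times. It never happens if $\Delta_{\min}>\ell_i$, because level $i$ is then always active. In both cases, Step 1 contributes at most $\Lambda/\lambda_i$ evaluations.

If $i\in\mathcal A_k$, iteration $k$ evaluates $d_i$ once at $x_k$, at most twice for each interval $I_{i,j}$ with $j\ge1$, and once at $x_k^+$. Since $\Delta_k\ge\max[\ell_i,\Delta_{\min}]$ in this case, the number of these evaluations is at most
$$2N_i\le20\sqrt{\Delta_k/\ell_i}\le20\Delta_k/\lambda_i.$$
Summing over $k$, we conclude that $\nu_i\le1+21\Lambda/\lambda_i$.

If $\Delta_0\le D/\epsilon$, then $\Lambda\le66D/\epsilon$. The bound (4.12) follows from $\lambda_i\ge\ell_i$, (2.4) and $21\cdot66\cdot32\le\kappa$. Under the additional assumptions, $\Delta_{\min}\ge\frac1{16}\sqrt{\epsilon/L}$, so that
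$$\frac1{\lambda_i}\le\sqrt{512}\,\Big(\frac{\delta_i}{\theta_i}\Big)^{1/2}\frac{L^{1/4}}{\epsilon^{3/4}}.$$
Since $\sqrt{512}\le32$, this gives (4.13). □

We make four observations on this theorem.

1. Any fixed $\Delta_0$ satisfies both conditions on the initial radius when $\epsilon$ is small enough.

2. Under the Hessian bound $\kappa_{\rm H}$ of [13], with restrictions of norm at most one, (2.2) holds with $\delta_i=2\kappa_{\rm H}$. With equal weights, (4.12) then gives $O(1+(r+1)\kappa_{\rm H}D\epsilon^{-2})$ evaluations per level. The dependence on $r$ is polynomial, whereas it is exponential in Theorem 4.10 of [13].

3. With $\theta_r=\frac12$, the finest function is evaluated $O(1+D\delta_r^{1/2}L^{1/4}\epsilon^{-7/4})$ times, whatever the number of levels. This is the optimal single-level bound of [16], with the size of the Hessian replaced by its discrepancy between the two finest levels.

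4. If an evaluation of $d_i$ costs $C_i>0$, weights proportional to $(C_i^2\delta_i)^{1/3}$ in (4.13) give a total cost of at most
$$\sum_iC_i+\kappa\Big(\sum_i(C_i^2\delta_i)^{1/3}\Big)^{3/2}\frac{DL^{1/4}}{\epsilon^{7/4}}.$$
When the sum in parentheses, $L$ and $D$ stay bounded under mesh refinement, the second term is mesh-independent.

For the model hierarchy, both terms of the minimum in (4.13) play a role.

**COROLLARY 4.7.** *For the model hierarchy (3.1), Algorithm AMTR with $\Delta_0=1$ and suitable weights has total cost $O(\epsilon^{-\chi(\gamma)})$ as $\epsilon\to0$ if $\gamma\notin\{\frac12,1\}$. For these two values, the cost is $O(\epsilon^{-\chi(\gamma)}\log^2(1/\epsilon))$. The constants depend only on $\gamma$, $L$ and $D$.*

*Proof.* Define
$$\omega_i=2^{\gamma i}\min\big[2^{-i}\epsilon^{-2},\ 2^{-i/2}\epsilon^{-7/4}\big],\qquad\theta_i=\frac{\sqrt{\omega_i}}{\sum_j\sqrt{\omega_j}}.\tag{4.14}$$
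An evaluation of $d_i$ costs at most $2\cdot2^{\gamma i}$, and $\theta_i^{-1/2}\le\theta_i^{-1}$. By (4.13), the total cost is therefore at most a constant times
$$2^{\gamma r}+\sum_i\frac{\omega_i}{\theta_i}=2^{\gamma r}+\Big(\sum_i\sqrt{\omega_i}\Big)^2.$$
The sequence $\omega_i$ is geometric with ratio $2^{\gamma-1/2}$ while $2^{-i}\ge\sqrt\epsilon$, and with ratio $2^{\gamma-1}$ afterwards. Its values at $i=0$, at the transition and at $i=r$ are of exact orders $\epsilon^{-7/4}$, $\epsilon^{-(3+\gamma)/2}$ and $\epsilon^{-1-\gamma}$. Hence $\max_i\omega_i$ is of exact order $\epsilon^{-\chi(\gamma)}$.

If neither ratio equals one, then $(\sum_i\sqrt{\omega_i})^2=O(\max_i\omega_i)$. In every case this square is at most $(r+1)^2\max_i\omega_i$. Finally, $2^{\gamma r}=O(\epsilon^{-\gamma})$. □

## 5. Optimality of the bounds

We call a method *matrix-free* if it learns about the problem only through calls $(j,x,v)$ that return $f_j(x)$, $\nabla f_j(x)$ and $\nabla^2f_j(x)v$. Its other computations are unrestricted. This class includes Algorithm AMTR, as well as quasi-Newton and truncated conjugate-gradient methods. We take $x_0=0$.

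For one level, the two orders in (4.13) are known to be optimal [5, 24], and we claim no novelty for that case. For several levels, one might hope to do better when the differences $d_i$, $i\ge1$, are much smoother than $f$, because their Hessians could be learned and reused. We show that the bounds remain sharp even when these differences are quadratic. The proof uses a chain of quadratic links with a separable nonconvex term, as in [6], and the resisting oracle of [19] in the form used in [5].

Fix a smooth function $\Upsilon:\Re\to\Re$ with $\Upsilon(0)=0$ and $-1\le\Upsilon'\le0$, such that
$$\Upsilon'=0\ \text{ near }0\text{ and on }[1,\infty),\qquad\Upsilon'=-1\ \text{ on }(-\infty,-\tfrac18]\cup[\tfrac18,\tfrac12].$$
Then $\Upsilon\ge-1$. Let $\beta\ge5$ be an upper bound on $|\Upsilon''|$ and $|\Upsilon'''|$.

Given integers $T,K\ge1$ and a vector $\xi=(\xi_0,\dots,\xi_{TK})$, put $\zeta_j=\xi_j$ if $K$ divides $j$, and $\zeta_j=\sqrt K\,\xi_j$ otherwise. Define $F=Q+P$, where
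$$Q(\xi)=\tfrac12(\zeta_0-1)^2+\frac K2\sum_{j=1}^{TK}(\zeta_j-\zeta_{j-1})^2,\qquad P(\xi)=\sum_{p=0}^T\Upsilon(\xi_{pK}).$$

**LEMMA 5.1.** *The matrix $\nabla^2Q$ is tridiagonal, with norm at most $5K^2$. The Hessian of $P$ is diagonal, bounded by $\beta$ and $\beta$-Lipschitz. Moreover, $F(0)-\inf F\le3T$, and*
$$\|\nabla F(\xi)\|\ge\tfrac1{24}\quad\text{whenever}\quad\xi_{TK}=0.\tag{5.1}$$

*Proof.* The bound on $\nabla^2Q$ follows from $\sum_j(\zeta_j-\zeta_{j-1})^2\le4K\|\xi\|^2$, and the claims on $P$ follow from its separability. Also, $F(0)=\frac12$ and $F\ge-(T+1)$.

To prove (5.1), let $\eta=\|\nabla F(\xi)\|$ and $\alpha_p=\xi_{pK}$, and set $\alpha_{-1}=1$ and $\alpha_{T+1}=\alpha_T$. Put $\phi_j=K(\zeta_j-\zeta_{j-1})$ for $1\le j\le TK$, with $\phi_0=\alpha_0-1$ and $\phi_{TK+1}=0$. Then
$$\frac{\partial F}{\partial\xi_j}=\begin{cases}\phi_j-\phi_{j+1}+\Upsilon'(\xi_j)&\text{if }K\text{ divides }j,\\ \sqrt K\,(\phi_j-\phi_{j+1})&\text{otherwise.}\end{cases}$$

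Let $1\le p\le T$. By the second case and the Cauchy–Schwarz inequality, the $K$ numbers $\phi_j$ with $(p-1)K<j\le pK$ differ from one another by at most $\eta$. Each is therefore within $\eta$ of their mean, which is $\alpha_p-\alpha_{p-1}$. The first case now shows that the quantities
$$\psi_p\stackrel{\rm def}{=}2\alpha_p-\alpha_{p-1}-\alpha_{p+1}+\Upsilon'(\alpha_p)\qquad(0\le p\le T)$$
satisfy $|\psi_p|\le3\eta$. It remains to find $p$ with $\psi_p\le-\frac18$.

If $\min_{0\le p\le T}\alpha_p\le-\frac18$, then $\psi_p\le-1$ at a minimizing index. Otherwise, let $p\ge0$ be the first index with $\alpha_p<\frac12$, which exists because $\alpha_T=0$. Then $\alpha_{p-1}\ge\frac12$ and $\alpha_{p+1}>-\frac18$, so that
$$\psi_p\le2\alpha_p-\tfrac38+\Upsilon'(\alpha_p).$$
The right-hand side is at most $-\frac18$ if $\alpha_p\le\frac18$, and at most $-\frac38$ if $\frac18<\alpha_p<\frac12$. □

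We now place $P$ on the coarsest level and reveal $Q$ only from level $i$ upwards.

**THEOREM 5.2.** *There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. Let positive numbers $\delta_0,\dots,\delta_r$, $L$, $D$, $\epsilon$ and a level $i$ satisfy*
$$\delta_i\le\delta_0\qquad\text{and}\qquad D\ge\kappa_1\max\big[\epsilon^2/\delta_i,\ \epsilon^{3/2}/L^{1/2}\big].$$
*Let $M$ be any positive integer, and let $n$ be sufficiently large in terms of these data. For every deterministic matrix-free method on $\Re^n$, there is a hierarchy satisfying (2.2), (2.3) and $f(0)-\inf f\le D$, in which $d_1,\dots,d_r$ are polynomials of degree at most two, and on which one of the following occurs:*

1. *the method returns a point $x$ with $\|\nabla f(x)\|>\epsilon$;*
2. *it makes more than $M$ calls in total;*
3. *the number of its calls to levels $j\ge i$ exceeds*
$$\kappa_2D\min\left[\frac{\delta_i}{\epsilon^2},\ \frac{\delta_i^{1/2}L^{1/4}}{\epsilon^{7/4}}\right].\tag{5.2}$$

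*Proof.* Define
$$\lambda=\max\Big[\frac{50\beta\epsilon}{\delta_i},\ 5\sqrt{\frac{\beta\epsilon}L}\,\Big],\qquad K=\Big\lfloor\sqrt{\frac{\delta_i\lambda}{50\beta\epsilon}}\Big\rfloor,\qquad T=\Big\lfloor\frac D{75\epsilon\lambda}\Big\rfloor.$$
Then $K\ge1$, and $T\ge1$ if $\kappa_1=3750\beta$. Each integer part is thus at least half its argument. It follows that $TK$ is at least an absolute constant times $D\delta_i^{1/2}\epsilon^{-3/2}\lambda^{-1/2}$, and hence at least (5.2) for a suitable $\kappa_2$.

Let $n\ge2M+TK+2$. For a matrix $U$ with orthonormal columns $u_0,\dots,u_{TK}\in\Re^n$, set
$$f_j(x)=\begin{cases}25\epsilon\lambda\,P(U^Tx/\lambda)&\text{if }j<i,\\25\epsilon\lambda\,F(U^Tx/\lambda)&\text{if }j\ge i.\end{cases}$$
By Lemma 5.1, the scaled $Q$ and the scaled $P$ have Hessians bounded by
$$125\epsilon K^2/\lambda\le\tfrac12\delta_i\qquad\text{and}\qquad25\beta\epsilon/\lambda\le\tfrac12\delta_i\le\tfrac12\delta_0,$$
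respectively. The first belongs to $d_i$, the second belongs to $d_0$, and all other differences vanish. Hence (2.2) holds. Condition (2.3) holds with $L_0=25\beta\epsilon/\lambda^2\le L$ and $L_j=0$ for $j\ge1$. Finally, $f(0)-\inf f\le75\epsilon\lambda T\le D$.

We choose $U$ while the method runs. Say that a call is *fine* if its level is at least $i$. At the fine call that is preceded by $q$ fine calls, we choose the unit vector $u_q$ orthogonal to $u_0,\dots,u_{q-1}$ and to all vectors $x$ and $v$ submitted so far, including the current ones. We stop when the method returns a point, or when it is about to exceed $M$ calls or $TK$ fine calls. The remaining columns are then chosen orthogonal to all vectors submitted in the answered calls and to the returned point, if there is one. The dimension $n$ is large enough for all these choices.

Consider any answered call preceded by $q$ fine calls. The components of $U^Tx$ and $U^Tv$ with index at least $q$ vanish. Since $\Upsilon'(0)=0$ and $P$ is separable, the answer involves only $u_0,\dots,u_{q-1}$ if the call is not fine. Since $\nabla^2Q$ is tridiagonal and the linear part of $Q$ involves only $\xi_0$, the answer involves only $u_0,\dots,u_q$ if the call is fine. Every answer can thus be computed when it is requested, and it is correct for the final $U$. Being deterministic, the method repeats this run on the final hierarchy.

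If the run was stopped because of one of the two limits, the second or third alternative holds. Otherwise, the returned point $x$ is orthogonal to $u_{TK}$, and (5.1) gives $\|\nabla f(x)\|\ge\frac{25}{24}\epsilon$. □

Because $M$ is arbitrary, no dimension-independent amount of coarse work can replace the calls counted in (5.2). We deduce that the exponent (3.2) is exact, and that it cannot be reached without returning to the coarse levels.

**COROLLARY 5.3.** *Consider the model hierarchy (3.1) with $\epsilon$ small, and a deterministic matrix-free method that returns a point with $\|\nabla f\|\le\epsilon$ on every such hierarchy in every dimension. Its worst-case cost is at least $\kappa_3\epsilon^{-\chi(\gamma)}$, where $\kappa_3>0$ depends only on $\gamma$, $L$ and $D$. If the levels of its successive calls never decrease, as in mesh refinement, its worst-case cost is at least $\kappa_3\epsilon^{-7/4-\gamma}$.*

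*Proof.* Since $\frac12\epsilon\le\delta_i\le\delta_0$, Theorem 5.2 applies to every level when $\epsilon$ is small. Choose $i$ maximizing $\omega_i$ in (4.14), and take $M$ larger than $2^{\gamma i}$ times (5.2). Every call costs at least one, and every call to a level $j\ge i$ costs at least $2^{\gamma i}$. In both the second and third alternatives, the cost is therefore at least a constant times $\omega_i$, which is of order $\epsilon^{-\chi(\gamma)}$.

For the second claim, take the function $f$ constructed in the proof of Theorem 5.2 for $i=0$. Set $f_r=f$ and
$$f_j(x)=f(x)+25\epsilon\langle u_0,x\rangle\qquad(j<r).$$
Then $d_r$ is linear, and (2.2)–(2.3) still hold. Repeat the choice of $U$, now regarding only the calls to level $r$ as fine. All other calls precede the first fine one, so they have $U^Tx=U^Tv=0$. The gradient of $F(\xi)+\xi_0$ vanishes at the origin, and their answers therefore involve no column of $U$.

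As before, the method must make more than $M$ calls in total or more than $TK$ calls to level $r$. Here $TK$ is of order $\epsilon^{-7/4}$, and the claim follows by taking $M\ge2^{\gamma r}TK$. □

## 6. Comments and perspectives

When the level differences have bounded and Lipschitz continuous Hessians, gradients alone suffice to lower the order $\epsilon^{-2}$ of [13] to $\epsilon^{-7/4}$ on all levels at once, with each count governed by the accuracy of its own level. For deterministic matrix-free methods in large dimension, the resulting cost on the model hierarchy is optimal, except possibly for a squared logarithm at $\gamma=\frac12$ and $\gamma=1$. Acceleration improves the exponent of the total cost when $\gamma<1$. For $\gamma\ge1$, the bound (4.12) already gives the optimal exponent.

The results have some limits. Unlike the methods of [13], Algorithm AMTR needs the bounds $\delta_i$, and estimating them adaptively is a natural next step. We count evaluations only. The vector operations in $\Re^n$ are minor when each evaluation requires a large state equation to be solved, but they may matter when coarse levels are cheap only because they have few variables. The constants were chosen to keep the proofs short, and no numerical experiments have been carried out.

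The lower bound does not cover randomized methods, methods that receive complete Hessians, or problems of fixed dimension. Nor does it address hierarchies in which the values and gradients of the differences are also required to be uniformly small. These cases, and the exact logarithmic factors at the two transitions, are not settled here.
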